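# The optimal stability of approximate John ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how stably an approximate John ellipsoid of $\{x\in\mathbb R^n:|a_i^\top x|\le b_i,\ i\in[m]\}$ can depend on $b$, when changes in $b$ and in the ellipsoid are both measured multiplicatively. Fix $\alpha>1$ and require at least $\alpha^{-n/2}$ times the maximal volume. We show that the best Lipschitz constant, in the worst case over matrices with $m/n\le K$, is $K^{\Theta(1/\log\log K)}$ as $K\to\infty$. The lower bound holds for every way of choosing the ellipsoid, efficient or not. The upper bound comes from a new multiplicative iteration, a variant of which reaches any fixed accuracy with $O(\log K/\log\log K)$ leverage score computations.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$ and rows $a_1,\dots,a_m$. A positive vector $b$ defines the symmetric polytope $P=\{x:|a_i^\top x|\le b_i,\ i\in[m]\}$. Its John ellipsoid $Q^*$ is the inscribed ellipsoid of largest volume, and it satisfies $P\subseteq\sqrt n\,Q^*$ [Joh48]. Call a centered ellipsoid $Q\subseteq P$ *$\alpha$-approximate* if $\mathrm{vol}(Q)\ge\alpha^{-n/2}\mathrm{vol}(Q^*)$. Cohen, Cousins, Lee and Yang [CCLY19] find a $(1+\epsilon)$-approximate ellipsoid with $O(\epsilon^{-1}\log(m/n))$ leverage score computations.

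Interior point methods and random walks use a whole family of such ellipsoids [LS14, CDWY18, GKV24]. There $b$ is the vector of slacks at the current point. A step multiplies every slack by a factor near $1$, and the analysis needs the ellipsoid to move only a little. We say that a rule $b\mapsto Q(b)$ is *$L$-stable* if
$$e^{-\delta}b\le b'\le e^{\delta}b\quad\Longrightarrow\quad e^{-L\delta}Q(b)\subseteq Q(b')\subseteq e^{L\delta}Q(b).$$

The Dikin ellipsoid is $1$-stable, but in general only $(m/n)$-approximate. The $\ell_p$ Lewis weights give better ellipsoids as $p$ grows, but their dimension-free stability bound requires $p<4$ [CP15]. These are particular constructions, and a polytope has many approximate John ellipsoids. How stable is the best choice?

### 1.1 Our Contribution

For a matrix $A$, take the infimum of all $L$ such that some $L$-stable rule gives an $\alpha$-approximate ellipsoid for every $b$. Let $L(K,\alpha)$ be the supremum of this quantity over all matrices with $m/n\le K$. Our main result determines its exponent up to a constant factor.

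**Theorem 1.1.** *For every fixed $\alpha>1$, as $K\to\infty$,*
$$L(K,\alpha)=K^{\Theta(1/\log\log K)}.$$
*The implied constants depend on $\alpha$.*

So any fixed accuracy is compatible with a subpolynomial Lipschitz constant, and none is compatible with a polylogarithmic one. When $\alpha$ grows with $K$, we determine the exponent up to a logarithmic factor.

**Theorem 1.2.** *Let $\alpha\ge e$, and suppose that $T=\log K/\log\alpha$ exceeds an absolute constant. Then*
$$2^{\Omega(T/\log T)}\le L(K,\alpha)\le 2^{T+1}.$$

The lower bounds allow the rule to depend on $A$ arbitrarily. They persist in weaker form if we ask only for a $\sqrt n\,\mathrm{polylog}(m)$-rounding (Corollary 4.5).

The method behind the upper bound in Theorem 1.1 also saves a factor of $\log\log(m/n)$ over the iteration count of [CCLY19].

**Theorem 1.3.** *Let $0<\epsilon\le1/10$, $m/n\le K$ and $\log K\ge\epsilon^{-10/\epsilon}$. A deterministic algorithm making $O(\epsilon^{-1}\log K/\log\log K)$ exact leverage score computations returns a $(1+10\epsilon)$-approximate ellipsoid $Q$ with $Q\subseteq P\subseteq\sqrt{(1+10\epsilon)n}\,Q$.*

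These results are asymptotic, and we have not optimized the constants. The lower bounds have two restrictions.

- The dimension of the hard matrices is much larger than $K$. In terms of $m$ alone, the bound we obtain for fixed $\alpha$ is $\exp(\Omega(\sqrt{\log m/\log\log m}))$.
- The entries of $b$ may vary independently. We make no claim about rules defined only on the slack vectors of a single polytope.

### 1.2 Related Works

Cohen and Peng [CP15] proved that for $p<4$, Lewis weights are stable under row rescaling, with a constant depending only on $p$. Gatmiry, Kelner and Vempala [GKV24] used stability in the infinity norm to speed up Hamiltonian Monte Carlo. They combine Lewis weights for $p<4$ with the logarithmic barrier. This loses a factor $(m/n)^{2/(p+2)}$, which tends to $(m/n)^{1/3}$ as $p\to4$. A Lipschitz analysis for small additive perturbations of $A$, motivated by privacy, appears in [LLS+24]. We know of no earlier lower bound that covers all rules for choosing an approximate John ellipsoid.

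Recent algorithms reduce the cost of the iterations of [CCLY19], as in [WY24], or treat high accuracy [LYJ+26, GSZ26]. Theorem 1.3 concerns instead the dependence on $m/n$ at fixed accuracy.

Both of our proofs borrow from distributed computing. There, a constant-factor approximation of vertex cover on graphs of maximum degree $\Delta$ takes $\Theta(\log\Delta/\log\log\Delta)$ rounds.

- From the lower bound of Kuhn, Moscibroda and Wattenhofer [KMW16] we take the idea of hiding each class of constraints among a much larger class, inside a graph of high girth. Their argument limits what an algorithm can see. A stable rule sees the whole input, so we use a continuum of classes and prove a gradient estimate.
- From the algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman [BCS17] we take the idea that each step should make either large multiplicative progress or small additive progress.

Sensitivity lower bounds for discrete problems under a single edit of the input are proved by different methods in [FY24, FHY26].

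#### 1.2.1 Relation with [CCLY19]

Take $b=\mathbf 1$. The iteration of [CCLY19] multiplies a weight $v_i$ by the least $\gamma$ such that $\gamma A^\top\mathrm{diag}(v)A\succeq a_ia_i^\top$. We observe that each step roughly doubles the Lipschitz constant at worst. Their averaged iterate, stopped early, therefore gives the upper bound in Theorem 1.2. For constant $\alpha$, however, that bound is polynomial in $m/n$.

Our algorithm keeps a second, slowly changing vector $w$, and treats $v$ as a small increment to it. The multiplier is roughly the least $\gamma$ such that $A^\top\mathrm{diag}(w+\gamma v)A\succeq a_ia_i^\top$. A constraint violated by a constant factor can now receive a multiplier as large as a power of $\log K$. Yet $\log\gamma$ is still a $1$-Lipschitz function of $\log v$.

## 2 Problem Formulation

We assume that $A$ has no zero row. Logarithms are natural. Put $h_i=-2\log b_i$, so that the polytope is $P_h=\{x:e^{h_i}(a_i^\top x)^2\le1,\ i\in[m]\}$, and let $Q_h^*$ be its John ellipsoid. For $M\succ0$, let $Q(M)=\{x:x^\top Mx\le1\}$. Its volume is proportional to $(\det M)^{-1/2}$, and
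$$Q(M)\subseteq P_h\iff e^{h_i}a_i^\top M^{-1}a_i\le1\ \text{ for all }i. \tag{1}$$

**Definition 2.1.** A *rule* for $A$ is a map $h\mapsto M(h)\succ0$ on $\mathbb R^m$. It is *$\alpha$-approximate* if $Q(M(h))$ is an $\alpha$-approximate ellipsoid of $P_h$ for every $h$. It is *$L$-stable* if $M(h')\preceq e^{L\|h-h'\|_\infty}M(h)$ for all $h,h'$.

This agrees with the definition in the introduction. For $w\in\mathbb R^m_{>0}$, write
$$|w|=\sum_iw_i,\qquad M_h(w)=\sum_iw_ie^{h_i}a_ia_i^\top,\qquad \sigma_i(w)=e^{h_i}a_i^\top M_h(w)^{-1}a_i.$$
A *leverage score computation* evaluates $\sigma(w)$ at one vector $w$. We use the following standard facts. The function $\sigma_i$ is nonincreasing in each weight, and $w_i\sigma_i(w)\le1$. Also, $\sigma_i(w)\le1$ if and only if $e^{h_i}a_ia_i^\top\preceq M_h(w)$. Finally, for $M,M'\succ0$ the AM–GM inequality gives
$$\log\det M'-\log\det M\le n\log\big(\mathrm{Tr}(M^{-1}M')/n\big). \tag{2}$$

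**Definition 2.2.** A vector $w$ is an *$\alpha$-certificate* if $|w|\le\alpha n$ and $\sigma_i(w)\le1$ for all $i$.

Up to scaling, this definition and the next lemma are Definition 2.2 and Lemma 2.3 of [CCLY19].

**Lemma 2.3.** *If $w$ is an $\alpha$-certificate, then $Q=Q(M_h(w))$ is $\alpha$-approximate and $P_h\subseteq\sqrt{\alpha n}\,Q$.*

*Proof.* By (1), $Q\subseteq P_h$. Every $x\in P_h$ has $x^\top M_h(w)x\le|w|\le\alpha n$. If $Q_h^*=Q(M_*)$, then (1) gives $\mathrm{Tr}(M_*^{-1}M_h(w))\le|w|$. By (2), $\det M_h(w)\le\alpha^n\det M_*$. ∎

For a positive vector $w$ depending on $h$, let $\mathrm{Lip}(w)$ be the Lipschitz constant of $h\mapsto\log w(h)$ from $\ell_\infty$ to $\ell_\infty$. A sum of such vectors with fixed positive coefficients has $\mathrm{Lip}$ at most the largest $\mathrm{Lip}$ of its terms. The rule $h\mapsto M_h(w(h))$ is $(1+\mathrm{Lip}(w))$-stable.

**Proposition 2.4.** *Let $x^{(1)}=\frac nm\mathbf 1$ and $x_i^{(k+1)}=x_i^{(k)}\sigma_i(x^{(k)})$. For an integer $T\ge1$, the average $w=\frac1T\sum_{k=1}^Tx^{(k)}$ satisfies*
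$$|w|=n,\qquad \max_i\sigma_i(w)\le(m/n)^{1/T},\qquad \mathrm{Lip}(w)\le2^T-2.$$

*Proof.* The first two claims are Lemmas 3.1 and 3.5 of [CCLY19]. The definition of $\sigma$ gives $\mathrm{Lip}(\sigma(x))\le\mathrm{Lip}(x)+2$. Hence $\mathrm{Lip}(x^{(k+1)})\le2\,\mathrm{Lip}(x^{(k)})+2$, and $\mathrm{Lip}(x^{(1)})=0$. ∎

## 3 Main Algorithm

Throughout this section we assume
$$0<\epsilon\le1/10,\qquad \Lambda\ge\max\{\log(m/n),\ \epsilon^{-10/\epsilon}\}, \tag{3}$$
and we set
$$\beta=\Lambda^{1/5},\quad \eta=\frac\epsilon\beta,\quad T=\lceil\Lambda^{4/5}\rceil,\quad J=\lceil\Lambda^{1/2}\rceil,\quad R=\Big\lceil\frac{10\Lambda^{1/2}}{\epsilon\log\Lambda}\Big\rceil,\quad N=JR.$$

For positive vectors $w,v$, consider the continuous decreasing function
$$s_i(\gamma)=\sigma_i\big((1-\eta)w+\gamma(\eta w+v)\big).$$
We use two versions of the multiplier $\gamma_i=\gamma_i(w,v)\in[\epsilon,\beta]$.

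- The *soft* multiplier is the least $\gamma\in[\epsilon,\beta]$ with $s_i(\gamma)\le1$, or $\beta$ if there is none.
- The *hard* multiplier is $\beta$ if $s_i(\beta)>1$, and $\epsilon$ otherwise.

The soft version gives stability. The hard version needs only one leverage score computation for all rows together. Both satisfy
$$\gamma_i>\epsilon\ \Longrightarrow\ \sigma_i\big((1-\eta)w+\gamma_iv\big)\ge1, \tag{4}$$
$$\gamma_i<\beta\ \Longrightarrow\ e^{h_i}a_ia_i^\top\preceq M_h\big((1+\epsilon)w+\beta v\big). \tag{5}$$
Indeed, $s_i(\gamma_i)\ge1$ in the first case, and $s_i(\beta)\le1$ in the second.

> **Algorithm 1.** Input: $A$, $h$, and $\epsilon,\Lambda$ satisfying (3).
>
> 1. Let $w^{(0)}$ be the average of $T$ iterates from Proposition 2.4, and let $v^{(0)}=e^{-\Lambda}\mathbf 1$.
> 2. For each epoch $j=0,\dots,J-1$:
>    - For $k=jR,\dots,(j+1)R-1$ and all $i$, set $v_i^{(k+1)}=\gamma_i(w^{(j)},v^{(k)})\,v_i^{(k)}$.
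>    - Set $u^{(j)}=\frac1R\sum_{k=jR+1}^{(j+1)R}v^{(k)}$ and $w^{(j+1)}=(1-\eta)w^{(j)}+u^{(j)}$.
> 3. Set $\bar w=\frac1{\eta J}\big(w^{(0)}+v^{(0)}+\sum_{j<J}u^{(j)}\big)$.
> 4. Return $\hat w=\frac{1+2\epsilon}{1-\epsilon}\,\bar w$.

**Theorem 3.1 (Approximation guarantee).** *Under (3), with either multiplier, $\hat w$ is a $(1+10\epsilon)$-certificate.*

**Theorem 3.2 (Stability).** *Under (3), with the soft multiplier, the rule $h\mapsto M_h(\hat w)$ is $\exp(O(\epsilon^{-1}\Lambda/\log\Lambda))$-stable.*

With the hard multiplier, the algorithm makes at most $T+N=O(\epsilon^{-1}\Lambda/\log\Lambda)$ leverage score computations. So Theorem 1.3 follows from Theorem 3.1 and Lemma 2.3, with $\Lambda=\log K$.

We first show that the output covers every constraint.

**Lemma 3.3 (Covering).** *For all $i$, we have $\sigma_i(\hat w)\le1$.*

*Proof.* If $\gamma_i>\epsilon$ in some step, then (4) and the bound $x_i\sigma_i(x)\le1$ give $\gamma_iv_i\le1$. Otherwise $v_i$ decreases. So $v_i^{(k)}\le1$ for all $k$.

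Suppose that $\gamma_i=\beta$ in exactly $N'$ steps. Then $e^{-\Lambda}\beta^{N'}\epsilon^N\le v_i^{(N)}\le1$. By the choice of $R$ and by (3),
$$N'\le\frac{5\Lambda}{\log\Lambda}+\frac{5N\log(1/\epsilon)}{\log\Lambda}\le\frac{\epsilon N}2+\frac{\epsilon N}2.$$
Adding (5) over the remaining steps gives
$$(1-\epsilon)N\,e^{h_i}a_ia_i^\top\preceq M_h\Big((1+\epsilon)R\sum_{j<J}w^{(j)}+\beta\sum_{k<N}v^{(k)}\Big).$$
Coordinatewise, we have
$$\sum_{j<J}w^{(j)}\le\frac1\eta\Big(w^{(0)}+\sum_{j<J}u^{(j)}\Big)\le J\bar w,\qquad \sum_{k<N}v^{(k)}\le v^{(0)}+R\sum_{j<J}u^{(j)}\le\eta N\bar w.$$
Since $\beta\eta=\epsilon$, it follows that $(1-\epsilon)e^{h_i}a_ia_i^\top\preceq(1+2\epsilon)M_h(\bar w)$. ∎

Write $\Phi(w)=\log\det M_h(w)$, which is concave. The next lemma shows that growth of $\Phi$ pays for the new weight, however large the multipliers are.

**Lemma 3.4 (Charging).** *If $v_i'=\gamma_i(w,v)\,v_i$ for all $i$, then*
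$$|v'|-\epsilon|v|\le\Phi\big((1-\eta)w+v'\big)-\Phi\big((1-\eta)w\big).$$

*Proof.* For $t\in[\epsilon,\beta]$, let $x_i(t)=(1-\eta)w_i+\min(t,\gamma_i)v_i$. If $\gamma_i>t$, then the whole vector $x(t)$ is at most $(1-\eta)w+\gamma_iv$. So $\sigma_i(x(t))\ge1$ by (4). For all but finitely many $t$, this gives
$$\frac{d}{dt}\Phi(x(t))=\sum_{i:\gamma_i>t}v_i\,\sigma_i(x(t))\ge\sum_{i:\gamma_i>t}v_i.$$
The right side integrates over $[\epsilon,\beta]$ to $\sum_i(\gamma_i-\epsilon)v_i$. Finally, $x(\beta)=(1-\eta)w+v'$ and $x(\epsilon)\ge(1-\eta)w$. ∎

*Proof of Theorem 3.1.* By Lemma 3.3, it remains to bound $|\hat w|$. Average Lemma 3.4 over epoch $j$. By concavity, the averaged right side is at most
$$\Phi(w^{(j+1)})-\Phi(w^{(j)})+n\log\frac1{1-\eta}.$$
Let $S=\sum_j|u^{(j)}|$. Sum over $j$, using $|v^{(0)}|\le n$ and $\log\frac1{1-\eta}\le(1+\epsilon)\eta$, to get
$$(1-\epsilon)S-n\le\Phi(w^{(J)})-\Phi(w^{(0)})+(1+\epsilon)n\eta J.$$

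Proposition 2.4 gives $\sigma_i(w^{(0)})\le e^{\Lambda/T}\le e^\beta$, and we have $|w^{(J)}|\le n+S$. By (2),
$$\Phi(w^{(J)})-\Phi(w^{(0)})\le n\beta+n\log(1+S/n)\le n\beta+\epsilon S+n\log(1/\epsilon).$$
By (3), $\beta+\log(1/\epsilon)+3\le3\Lambda^{1/5}\le\epsilon^2\Lambda^{3/10}\le\epsilon\eta J$. Combining these estimates,
$$(1-2\epsilon)(S+2n)\le(1+2\epsilon)n\eta J.$$
Since $|\bar w|\le(S+2n)/(\eta J)$, we conclude that
$$\frac{|\hat w|}n\le\frac{(1+2\epsilon)^2}{(1-\epsilon)(1-2\epsilon)}\le1+10\epsilon.$$
The last step holds because the middle expression is convex in $\epsilon$ and equals $1+10\epsilon$ at $0$ and at $1/10$. ∎

We turn to stability. The multiplier is sensitive to $w$, which is why $w$ is updated only once per epoch.

**Lemma 3.5 (One step).** *If $w$ and $v$ depend on $h$, then the soft multiplier satisfies*
$$\mathrm{Lip}(\gamma)\le\mathrm{Lip}(v)+\Lambda(1+\mathrm{Lip}(w)).$$

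*Proof.* Let $\delta=\|h-h'\|_\infty$, and let primes denote quantities at $h'$. Put
$$p=(2+\mathrm{Lip}(w))\delta,\qquad q=(2+\mathrm{Lip}(v))\delta,\qquad x=q+\frac p{\epsilon\eta}.$$
We claim that $\gamma_i'\le e^x\gamma_i$. This is clear if $e^x\gamma_i\ge\beta$. Otherwise $s_i(\gamma_i)\le1$, and passing to the primed quantities gives
$$e^{h_i'}a_ia_i^\top\preceq e^p(1-\eta+\gamma_i\eta)\,M_{h'}(w')+e^q\gamma_i\,M_{h'}(v').$$
Let $\vartheta=\gamma_i\eta/(1-\eta+\gamma_i\eta)$, so that $\vartheta\ge\epsilon\eta$. By convexity of the exponential,
$$\frac{1-\eta+e^x\gamma_i\eta}{1-\eta+\gamma_i\eta}=1-\vartheta+\vartheta e^x\ge e^{\vartheta x}\ge e^p.$$
As $x\ge q$, we get $s_i'(e^x\gamma_i)\le1$, which proves the claim. The lemma follows by symmetry, since $2+2/(\epsilon\eta)\le\Lambda$ by (3). ∎

*Proof of Theorem 3.2.* Let $\ell_j$ be one plus the largest $\mathrm{Lip}$ among $w^{(0)},\dots,w^{(j)}$ and $v^{(0)},\dots,v^{(jR)}$. Proposition 2.4 gives $\ell_0\le2^T$.

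During epoch $j$, Lemma 3.5 gives $\mathrm{Lip}(v^{(k+1)})\le2\,\mathrm{Lip}(v^{(k)})+\Lambda\ell_j$. So $\mathrm{Lip}(v^{(k)})+\Lambda\ell_j$ at most doubles in each step, and $\ell_{j+1}\le2^R(1+\Lambda)\ell_j$. The output rule is $\ell_J$-stable, and
$$\ell_J\le2^{T+N}(1+\Lambda)^J=\exp(O(\epsilon^{-1}\Lambda/\log\Lambda)).\qquad∎$$

## 4 Lower Bound

**Theorem 4.1.** *There are absolute constants $C$ and $d_0$ with the following property. For all integers $d\ge d_0$ and $k\ge1$, there is a matrix with*
$$\log(m/n)\le Ck\,d\log d,\qquad d\le\log m\le Ck\,d^2\log d$$
*that has no rule which is both $e^k$-approximate and $2^d$-stable.*

The coordinates of our polytope are the vertices of a hypergraph. Each vertex gets a hidden random level, and each edge imposes a constraint of random strength. The strong constraints involve mostly vertices of level at most $d+1$, so a large ellipsoid can be long in the other coordinates. We show that a stable rule treats level $d$ almost exactly as it treats all higher levels. It must therefore keep those coordinates short as well.

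### 4.1 The Random Polytope

Throughout, $d$ is sufficiently large. Set
$$D=8(d+1),\quad \kappa=2\log D,\quad \omega=62\kappa,\quad r=3000d,$$
$$p_*=\tfrac18e^{-\omega d-3}(4D)^{-r},\qquad \Delta=\lceil e^{2d}/p_*\rceil.$$
Then $\log\Delta=O(d\log d)$. By Lemma A.1, there is an $r$-uniform, $\Delta$-regular hypergraph $(V,\mathcal E)$ of girth at least $4D+2$ with $\log|V|=O(d^2\log d)$. Let $\mathcal Z$ consist of its edges and all singletons. For a set $z$, write $\langle y\rangle_z$ for the average of $y_v$ over $v\in z$.

The matrix $A_0$ has one row $|z|^{-1/2}\sum_{v\in z}s_ve_v\in\mathbb R^V$ for each $z\in\mathcal Z$ and each $s\in\{\pm1\}^z$. It has full column rank and between $2^r$ and $2^r\Delta|V|$ rows. The matrix in Theorem 4.1 is $A=A_0^{\otimes k}$, which has the stated size.

Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-1,1)$, and has $|\chi'|\le2$. Put $\lambda=e^{\kappa\chi}$, so that $1\le\lambda\le D^2$. Define the symmetric function
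$$\Gamma(\tau_1,\dots,\tau_r)=\tfrac12D^{-2r}\int_1^de^{-\omega t}\prod_{j=1}^r\lambda(\tau_j-t)\,dt\ \in(0,\tfrac12].$$

We generate $\xi\in[0,3]^{\mathcal Z}$ as follows.

1. Give the vertices independent *levels* $\tau_v$, uniform on $[0,D]$.
2. Given the levels, switch each edge $z$ *on* independently, with probability $\Gamma((\tau_v)_{v\in z})$.
3. If $z$ is on, let $\xi_z$ be an independent copy of $X=\min(X_0,3)$, where $X_0$ is exponential with mean $1$. Set $\xi_z=0$ for all other edges and for singletons.

A vertex is *high* if $\tau_v>d+1$, which has probability $7/8$. The key property of this distribution is the following lemma, proved in Appendix B.

**Lemma 4.2 (Large levels are hidden).** *Let $F:\mathbb R^{\mathcal Z}\to\mathbb R$ be $L$-Lipschitz in $\ell_\infty$, and let $v\in V$. The function $f(\tau)=\mathbf E[F(\xi)\mid\tau_v=\tau]$ satisfies*
$$|f(\tau)-f(\tau')|\le15\kappa L\,e^{-\min(\tau,\tau')}\qquad\text{for }\tau,\tau'\in[0,D].$$

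### 4.2 Proof of the Lower Bound

We first exhibit a large ellipsoid.

**Lemma 4.3 (Planted solution).** *There is a random $y\in\mathbb R^V_{>0}$ such that $\langle y\rangle_z\le e^{-\xi_z}$ for every $z\in\mathcal Z$, and*
$$\mathbf E\langle\log y\rangle_V\ge-\log2-\tfrac34.$$

*Proof.* Call an edge *bad* if it is on and has more than $r/21$ high vertices. For $t\in[1,d]$ we have $\mathbf E\,\lambda(\tau_v-t)\le3D$, and $\lambda(\tau_v-t)=1$ when $v$ is high. A union bound over the set of high vertices of an edge $z$ gives
$$\Pr[z\text{ is bad}]\le2^rD^{-2r}(3D)^{r-r/21}\le6^rD^{-r-r/21}.$$
We have $\Delta\le16e^{3+2d}D^{124d}(4D)^r$ and $r/21\ge142d$. So a given vertex lies in a bad edge with probability at most $16e^3(e^2\,24^{3000}D^{-18})^d$. For large $d$ this is at most $1/8$.

Set $y_v=1/2$ if $v$ is high and lies in no bad edge. Set $y_v=e^{-3}/2$ otherwise. The second case has probability at most $1/4$, which gives the bound on the expectation.

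The constraints with $\xi_z=0$ hold because $y\le1$. On a bad edge, $\langle y\rangle_z=e^{-3}/2$. On any other edge that is on, $\langle y\rangle_z\le\frac12(\frac1{21}+e^{-3})\le e^{-3}$. ∎

Next we build a combination of constraints that is mostly strong, but that stable functions cannot tell from the uniform average over $V$.

**Lemma 4.4 (Dual weights).** *There are random weights $W_z\ge0$, $z\in\mathcal Z$, with*
$$\mathbf E\sum_zW_z=1,\qquad \mathbf E\sum_zW_z\xi_z=\frac{21}8,$$
*such that every family $(F_v)_{v\in V}$ of functions of $\xi$ that are $2^d$-Lipschitz in $\ell_\infty$ satisfies*
$$\Big|\mathbf E\sum_zW_z\langle F\rangle_z-\mathbf E\langle F\rangle_V\Big|\le\frac1{10}.$$

*Proof.* Let $I=[d-\frac14,d]$. Call an edge *deep* if $\xi_z=3$ and all its levels lie in $I$. When all levels of an edge lie in $I$, restricting the integral to $t\in I$ gives $\Gamma\ge\frac18e^{-\omega d}$. Thus, for $v\in z$, the function $p(\tau)=\Pr[z\text{ is deep}\mid\tau_v=\tau]$ is at least $p_*$ on $I$ and is zero elsewhere. Let $p_0=\mathbf E\,p(\tau_v)$, and set
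$$W_{\{v\}}=\frac{\mathbf 1[v\text{ is not high}]}{|V|},\qquad W_z=\frac78\cdot\frac{\mathbf 1[z\text{ is deep}]}{p_0|\mathcal E|}\quad(z\in\mathcal E).$$
The two identities follow directly.

Let $N_v$ be the number of deep edges containing $v$. Since $r|\mathcal E|=\Delta|V|$, the difference to be bounded is
$$\frac7{8|V|}\sum_v\Big(\frac{\mathbf E[N_vF_v]}{\Delta p_0}-\mathbf E[F_v\mid v\text{ is high}]\Big). \tag{6}$$
Put $L=2^d$ and $f_v(\tau)=\mathbf E[F_v\mid\tau_v=\tau]$. The edges through $v$ meet only in $v$. So, given $\tau_v=\tau$, the count $N_v$ is binomial with mean $\Delta p(\tau)$, and this mean is either $0$ or at least $e^{2d}$. Also, $F_v$ varies by at most $3L$ on $[0,3]^{\mathcal Z}$. By Cauchy–Schwarz,
$$\big|\mathbf E[N_vF_v\mid\tau_v=\tau]-\Delta p(\tau)f_v(\tau)\big|\le3L\sqrt{\Delta p(\tau)}\le3Le^{-d}\Delta p(\tau).$$

Hence the first term in the bracket of (6) is within $3Le^{-d}$ of a weighted average of $f_v$ over $I$. The second term is an average of $f_v$ over $(d+1,D]$. By Lemma 4.2, the absolute value of (6) is at most $(3+20\kappa)(2/e)^d$. For large $d$ this is at most $1/10$. ∎

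*Proof of Theorem 4.1.* Take $k$ independent copies $(\xi^j,y^j,W^j)$ of the construction. Each row of $A$ is a tensor product of rows belonging to some $z_1,\dots,z_k\in\mathcal Z$. Set its entry of $h$ to $\sum_j\xi^j_{z_j}$.

Let $Y_*=\bigotimes_j\mathrm{diag}(y^j)$. For such a row $a$, we have $a^\top Y_*a=\prod_j\langle y^j\rangle_{z_j}$. By Lemma 4.3 and (1), $Q(Y_*^{-1})\subseteq P_h$, and
$$\mathbf E\,\tfrac1n\log\det Y_*\ge-k\big(\log2+\tfrac34\big). \tag{7}$$

Now let $M$ be a $2^d$-stable rule with $Q(M(h))\subseteq P_h$ for all $h$. Put $Y=M(h)^{-1}$ and $F_{\mathbf v}=\log Y_{\mathbf{vv}}$ for $\mathbf v\in V^k$. By stability, $F_{\mathbf v}$ is $2^d$-Lipschitz in each $\xi^j$. Averaging (1) over all choices of signs removes the off-diagonal entries of $Y$. Jensen's inequality then gives
$$\langle F\rangle_{z_1\times\dots\times z_k}\le-\sum_j\xi^j_{z_j}.$$

For $0\le j\le k$, define
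$$H_j=\mathbf E\sum_{z_1,\dots,z_j}W^1_{z_1}\cdots W^j_{z_j}\,\langle F\rangle_{z_1\times\dots\times z_j\times V^{k-j}}.$$
The last inequality and the identities in Lemma 4.4 give $H_k\le-21k/8$.

To compare $H_j$ with $H_{j-1}$, condition on all copies except the $j$th. For each $z_1,\dots,z_{j-1}$, apply Lemma 4.4 to the family
$$v\mapsto\langle F\rangle_{z_1\times\dots\times z_{j-1}\times\{v\}\times V^{k-j}}.$$
The coefficients $W^1_{z_1}\cdots W^{j-1}_{z_{j-1}}$ have total expectation $1$, so $|H_j-H_{j-1}|\le1/10$. Hadamard's inequality now yields
$$\mathbf E\,\tfrac1n\log\det Y\le H_0\le-k\big(\tfrac{21}8-\tfrac1{10}\big). \tag{8}$$

Since $\frac{21}8-\frac1{10}-\frac34-\log2>1$, inequalities (7) and (8) show that $\det Y<e^{-kn}\det Y_*$ for some outcome. For that $h$,
$$\mathrm{vol}\,Q(M(h))<e^{-kn/2}\,\mathrm{vol}\,Q_h^*.$$
So the rule is not $e^k$-approximate. ∎

### 4.3 Consequences

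*Proof of Theorems 1.1 and 1.2.* For the upper bound in Theorem 1.1, apply Theorems 3.1 and 3.2 and Lemma 2.3, with $\Lambda=\log K$ and $\epsilon=\min(1,\alpha-1)/10$.

For the upper bound in Theorem 1.2, apply Proposition 2.4 with $\lceil T\rceil$ iterates. Then $\alpha w$ is an $\alpha$-certificate, and its rule is $(2^{\lceil T\rceil}-1)$-stable.

For the lower bound in Theorem 1.2, apply Theorem 4.1 with $k=\lceil\log\alpha\rceil\le2\log\alpha$ and $d=\lfloor T/(2C\log T)\rfloor$. Then $Ckd\log d\le\log K$, so $L(K,\alpha)\ge2^d$. This also gives the lower bound in Theorem 1.1, because $L(K,\alpha)$ is nonincreasing in $\alpha$. ∎

**Corollary 4.5 (Rounding).** *Fix $c\ge0$. There are matrices with arbitrarily large $m$ for which every $L$-stable rule satisfying*
$$Q(M(h))\subseteq P_h\subseteq\sqrt n\,(\log m)^c\,Q(M(h))\quad\text{for all }h$$
*has $L\ge\exp(\Omega(\sqrt{\log m}/\log\log m))$. The implied constant depends on $c$.*

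*Proof.* Apply Theorem 4.1 with $k=\lceil(6c+4)\log d\rceil$. Then $d\le\log m=O(d^2\log^2d)$, so $d=\Omega(\sqrt{\log m}/\log\log m)$.

Apply Lemma A.2 in coordinates where $Q_h^*$ is the unit ball, whose volume is $O(n^{-1/2})^n$. This gives
$$\big(\mathrm{vol}\,P_h/\mathrm{vol}\,Q_h^*\big)^{1/n}=\Omega\big(\sqrt{n/\log m}\big).$$
So the rule is $\alpha$-approximate with $\alpha=O((\log m)^{2c+1})$. For large $d$ we have $\alpha\le d^{6c+4}\le e^k$, and hence $L>2^d$. ∎

## A Preliminaries

A cycle of length $l\ge2$ in a hypergraph consists of distinct edges $z_1,\dots,z_l$ and distinct vertices $v_i\in z_i\cap z_{i+1}$, with indices modulo $l$. The girth is the least length of a cycle.

**Lemma A.1** ([EL14, Theorem 5])**.** *For integers $\Delta\ge2$ and $r,g\ge3$, there is an $r$-uniform, $\Delta$-regular hypergraph of girth at least $g$ with fewer than $4((\Delta-1)(r-1))^{g+1}$ vertices.*

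The next result is used only in Corollary 4.5.

**Lemma A.2** ([CP88, Glu89]; see also [BP90])**.** *There is an absolute constant $c_0>0$ such that, for $m\ge n$ and vectors $u_1,\dots,u_m\in\mathbb R^n$ of norm at most $1$,*
$$\mathrm{vol}\{x:|u_i^\top x|\le1,\ i\in[m]\}^{1/n}\ge\frac{c_0}{\sqrt{1+\log(m/n)}}.$$

## B Proof of Lemma 4.2

A change in one level can be absorbed by changing the neighboring levels and making a very small change to $\xi$. In the metric $e^{-\tau}d\tau$, the neighbors need to move only half as far. We express this as a gradient bound for a Markov kernel, in the style of [BGL14], and iterate it along a tree.

### B.1 One Edge

Consider an edge $z$ with levels $\tau_1,\dots,\tau_r$. For a function $G$ on $[0,3]\times[0,D]^{r-1}$, define
$$\mathcal KG(\tau_1)=\mathbf E[G(\xi_z,\tau_2,\dots,\tau_r)\mid\tau_1].$$
Write $\partial_\xi$ for the derivative in the first argument of $G$, and $\partial_j$ for the derivative in $\tau_j$.

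**Lemma B.1.** *For every $C^1$ function $G$,*
$$e^{\tau_1}\,|(\mathcal KG)'(\tau_1)|\le\mathcal K\Big(15\kappa|\partial_\xi G|+\frac12\sum_{j=2}^re^{\tau_j}|\partial_jG|\Big)(\tau_1).$$

*Proof.* Let $\pi$ be the uniform probability measure on $[0,D]^{r-1}$. Define a function of $\tau_2,\dots,\tau_r$ by
$$H=\mathbf E_XG(X,\cdot)-G(0,\cdot)=\int_0^3\partial_\xi G(x,\cdot)\,e^{-x}\,dx.$$
Then $\mathcal KG=\int G(0,\cdot)\,d\pi+\int\Gamma H\,d\pi$, and only $\Gamma$ depends on $\tau_1$. The variable $X$ has density $e^{-x}$ on $(0,3)$, and $\Gamma\le1-\Gamma$. Therefore
$$\Gamma|H|\le\mathbf E\big[|\partial_\xi G|\bigm|\tau_1,\dots,\tau_r\big],\qquad \Gamma|\partial_jH|\le\mathbf E\big[|\partial_jG|\bigm|\tau_1,\dots,\tau_r\big]. \tag{9}$$

With $c=\frac12D^{-2r}$, write $\int\Gamma H\,d\pi=c\int_1^dq(t)\Theta(t)\,dt$, where
$$q(t)=e^{-\omega t}\lambda(\tau_1-t),\qquad \Theta(t)=\int H\prod_{j\ge2}\lambda(\tau_j-t)\,d\pi.$$

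*Moving the derivative from $\tau_1$ to $t$.* Let $\dot q$ be the derivative of $q$ in $\tau_1$. Then $|\dot q(t)|\le2\kappa\,q(t)\,\mathbf 1[t\ge\tau_1-1]$. Put
$$\theta=\frac{\int_1^d\dot q}{\int_1^dq},\qquad \Psi(t)=\int_t^d(\dot q-\theta q).$$
Since $\Psi(1)=\Psi(d)=0$, integration by parts gives
$$(\mathcal KG)'(\tau_1)=\theta\int\Gamma H\,d\pi+c\int_1^d\Psi\,\Theta'\,dt. \tag{10}$$

As a function of $t$, we have $(\log q)'\le-\omega+2\kappa=-60\kappa\le-1$. So for $t\in[1,d]$ and every real $x$,
$$\int_t^dq\le\frac{q(t)}{60\kappa},\qquad \int_t^dq(t')\,\mathbf 1[t'\ge x]\,dt'\le e^{t-x}\int_t^dq.$$
The second bound is trivial if $x\le t$. Otherwise it follows by shifting the variable of integration by $x-t$. Taking $x=\tau_1-1$ gives
$$|\theta|\le2\kappa e^{2-\tau_1}\le15\kappa e^{-\tau_1},$$
$$|\Psi(t)|\le\big(2\kappa e^{t+1-\tau_1}+2\kappa e^{2-\tau_1}\big)\frac{q(t)}{60\kappa}\le\frac{e^{t+1-\tau_1}}{15}\,q(t).$$

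*Moving the derivative from $t$ to the other levels.* We have $\partial_t\lambda(\tau_j-t)=-\partial_j(\lambda(\tau_j-t)-1)$. The function $\lambda(\tau_j-t)-1$ vanishes unless $\tau_j\in(t-1,t+1)\subseteq(0,D)$. So integration by parts in $\tau_j$ has no boundary terms, and
$$|\Theta'(t)|\le\sum_{j\ge2}\int|\partial_jH|\,\mathbf 1[t\le\tau_j+1]\prod_{l\ge2}\lambda(\tau_l-t)\,d\pi.$$
When $t\le\tau_j+1$, the bound on $\Psi$ gives $|\Psi(t)|\le\frac12e^{\tau_j-\tau_1}q(t)$, because $e^2/15<1/2$. Substituting into (10),
$$e^{\tau_1}|(\mathcal KG)'(\tau_1)|\le\int\Gamma\Big(15\kappa|H|+\frac12\sum_{j\ge2}e^{\tau_j}|\partial_jH|\Big)d\pi.$$
The lemma follows from (9). ∎

### B.2 Iterating Along the Tree

*Proof of Lemma 4.2.* Convolution with a narrow mollifier approximates $F$ uniformly and preserves the Lipschitz bound. So we may assume that $F$ is smooth. Then $\sum_z|\partial_zF|\le L$ everywhere, where $\partial_z$ is the derivative in $\xi_z$.

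Let $V_j$ be the set of vertices at distance $j$ from $v$. Let $\mathcal E_j$ be the set of edges whose nearest vertex to $v$ is at distance $j$. The girth is at least $4D+2$, which has two consequences.

- For $j\le2D$, each edge of $\mathcal E_j$ has exactly one vertex in $V_j$.
- For $j<2D$, each vertex of $V_{j+1}$ lies in exactly one edge of $\mathcal E_j$.

Condition on all levels at distance more than $2D$, and on $\xi_z$ for all edges outside $\mathcal E_0\cup\dots\cup\mathcal E_{2D}$. These data are independent of the levels within distance $2D$. It suffices to prove the bound under this conditioning.

The remaining variables can be generated outward from $\tau_v$. For $j<2D$, each edge $z\in\mathcal E_j$ independently draws $\xi_z$ and its $r-1$ new levels from the kernel $\mathcal K$, given the level of its vertex in $V_j$. Finally, each $z\in\mathcal E_{2D}$ draws $\xi_z$ given its levels.

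For $j\le2D$, let $F_j$ be the conditional expectation of $F$ given the levels on $V_0,\dots,V_j$ and the values of $\xi$ on $\mathcal E_0,\dots,\mathcal E_{j-1}$. It is a $C^1$ function of those values of $\xi$ and of the levels on $V_j$. With expectations also conditioned on $\tau_v$, set
$$S_j=\mathbf E\sum_{u\in V_j}e^{\tau_u}\Big|\frac{\partial F_j}{\partial\tau_u}\Big|,\qquad I_j=\mathbf E\sum_{z\in\mathcal E_j}|\partial_zF|.$$

For $j<2D$, we obtain $F_j$ from $F_{j+1}$ by applying one copy of $\mathcal K$ for each edge of $\mathcal E_j$. By the product rule, $\partial F_j/\partial\tau_u$ has one term for each such edge containing $u$. Apply Lemma B.1 to that edge, with the variables of the other edges fixed, and then integrate those variables.

After summing over $u$, each edge of $\mathcal E_j$ and each vertex of $V_{j+1}$ appears exactly once. The kernels do not depend on earlier values of $\xi$, so $\partial_zF_{j+1}$ is a conditional expectation of $\partial_zF$. Hence
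$$S_j\le15\kappa I_j+\tfrac12S_{j+1}.$$

In the last layer, the other levels of each edge are fixed. The corresponding term of the product rule is $(\partial_1\Gamma)H$, with $H$ as in the proof of Lemma B.1. Since $|\partial_1\Gamma|\le2\kappa\Gamma$, the first inequality in (9) gives
$$S_{2D}\le2\kappa e^DI_{2D}.$$

Because $2^{-2D}e^D\le1$, these bounds combine to give
$$S_0\le15\kappa\sum_{j=0}^{2D}I_j\le15\kappa L.$$
That is, $|F_0'(\tau)|\le15\kappa Le^{-\tau}$ on $[0,D]$. Integrating from $\tau$ to $\tau'$ and averaging over the conditioned data proves the lemma. ∎
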